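# The Complexity of Branch and Bound for Stochastic Quasi-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branch and bound method of Norkin, Pflug and Ruszczyński estimates an expected cost from below by interchanging minimization and expectation. We study how many subsets this bound requires when the feasible set in $\mathbb R^n$ is compact and convex and the cost is lower semicontinuous and quasi-convex in each scenario. Under measurability and integrability conditions alone, $n^{O(n)}$ convex subsets, which may overlap, suffice to halve the gap between the bound and the optimal value. In the worst case $n^{\Omega(n)}$ are necessary. To reduce the gap to a fraction $\epsilon$, at most $(2/\epsilon)^{O(n\log(n+1))}$ subsets are needed. These numbers do not depend on the distribution, the diameter, or any modulus of continuity. For bounded costs, a sampling method constructs the subsets together with a nearly optimal solution. The results are applied to facility location.

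**Key words.** Stochastic Programming, Branch and Bound Method, Quasi-Convexity, Helly's Theorem, Lewis Weights.

## 1 Introduction

An expectation of quasi-convex functions may be discontinuous and may have arbitrarily many local minima. To certify a global minimum one subdivides the feasible set and bounds the objective on the pieces. The purpose of this paper is to find out how many pieces are needed.

The problem under consideration is

$$F^*=\min_{x\in X}\,[F(x)=\mathbb E f(x,\theta)],\tag{1.1}$$

where $X\subset\mathbb R^n$ is compact and convex, $\theta$ is a random element, and $f(\cdot,\theta)$ is lower semicontinuous and quasi-convex. For a compact $Z\subseteq X$, Norkin, Pflug and Ruszczyński [16] use the *interchange relaxation*

$$L(Z)=\mathbb E\min_{x\in Z}f(x,\theta)\le\min_{x\in Z}F(x).\tag{1.2}$$

They single out quasi-convex costs because, for convex $Z$, the inner problem is then accessible to convex programming. The initial gap

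$$G=F^*-L(X)$$

is the expected value of perfect information (see [13], and [14] for a survey of bounds).

**Example 1.1.** Let $C(\theta)$ be a random closed convex set, and let $f(x,\theta)$ equal $0$ on $C(\theta)$ and $1$ elsewhere. Then (1.1) maximizes the probability of satisfying a random system of convex constraints. This includes placing a facility so that it covers as many customers as possible [16, Examples 1.1 and 4.3].

**Example 1.2.** In Example 1.1 take $X=[0,1]^2$ and two equally likely sets, $\{x_2\ge x_1+\gamma\}$ and $\{x_2\le x_1-\gamma\}$, where $0<\gamma<1$. Then $F^*=1/2$ and $L(X)=0$. A box containing points $(a,a)$ and $(b,b)$ with $b-a\ge\gamma$ meets both sets. Hence at least $1/\gamma$ boxes are needed to improve the bound at all. A single cut along the diagonal closes the gap.

The analysis in [16] assumes a modulus of continuity and subsets of vanishing diameter, and establishes convergence with probability one. The same relaxation underlies the method of Cao and Zavala [6]. Its order of convergence on small boxes depends on the regularity of the scenario functions [17]. For integer recourse, finite termination is obtained in [1] by branching along discontinuities of a known form. Example 1.2 suggests a different question: how good is the relaxation when the subsets may be adapted to the problem? An analogous question for integer programs is studied in [10].

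By a *partition* we mean a finite collection of nonempty compact convex sets whose union is $X$. Its members may overlap, as the definition in [16] also permits. Let $K(n,\epsilon)$ be the least number such that every problem (1.1) in $\mathbb R^n$ satisfying assumptions **A1–A2** below has a partition $\mathcal P$ with at most $K(n,\epsilon)$ members and

$$\min_{Z\in\mathcal P}L(Z)\ge F^*-\epsilon G.\tag{1.3}$$

Our main result is that, with an absolute constant $c$,

$$\Big(\frac{\sqrt n}{340\,\epsilon}\Big)^n\le K(n,\epsilon)\le\Big(\frac2\epsilon\Big)^{cn\ln(n+1)}.\tag{1.4}$$

The upper estimate holds for $0<\epsilon<1$ and the lower one for $0<\epsilon\le1/200$. Moreover, **$K(n,\epsilon)=n^{\Theta(n)}$ for every fixed $\epsilon\in(0,1)$**. For fixed $n$ and $\epsilon\to0$, a factor of order $\ln(n+1)$ remains between the two exponents. Our estimates count subsets and observations, not arithmetic operations.

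The proof rests on a geometric theorem. If every point of $X$ lies outside at least $k$ members of a finite family of compact convex subsets of $X$, then $X$ can be covered by $(n+1)^{O(n)}$ simplices, each disjoint from at least $k/6$ members. The closest earlier results known to us are cuttings for hyperplanes [7] and their dimension-explicit form, the halfspace containers of Braverman, Kol, Moran and Saxena [4]. They use the finite Vapnik–Chervonenkis dimension of halfspaces, which general convex sets do not have.

Helly's theorem supplies separating hyperplanes for $N$ convex sets, but there may be of order $N^{n+1}$ of them. Cutting along all of them leads to an exponent quadratic in $n$. We instead combine them so that their Lewis weights [11, 9] are spread over the sets. An entropy estimate in the spirit of Bourgain, Lindenstrauss and Milman [3] then bounds the logarithm of the number of branches in proportion to the progress made.

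Section 2 presents the method. Section 3 constructs the partitioning rule and proves finite convergence with accuracy estimates. Section 4 establishes (1.4), and section 5 treats facility location.

## 2 The method

### 2.1 Outline of the method

Throughout, $d=n+1\ge2$ and $|\cdot|$ is the Euclidean norm. The letter $c$ denotes positive absolute constants, which may differ between occurrences. Numbered constants are fixed.

**A1.** *The set $X\subset\mathbb R^n$ is nonempty, compact and convex. For every $\theta$ the function $f(\cdot,\theta):X\to\mathbb R$ is lower semicontinuous and quasi-convex.*

**A2.** *The function $f$, extended by $+\infty$ outside $X$, is a normal integrand [18, Ch. 14]. The variable $\min_Xf(\cdot,\theta)$ is integrable, and $F$ is finite at some point.*

By Fatou's lemma $F$ is lower semicontinuous, so $F^*$ is attained and $G$ is finite. The algorithm uses one more assumption, which is removed in section 4.

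**A3.** $0\le f\le1$.

**Stochastic bounds.** Let $\tau$ be uniform on $[0,1]$ and independent of $\theta$. The random set

$$C=\{x\in X:\ f(x,\theta)\le\tau\}$$

is compact, convex and possibly empty. Under **A3**, every nonempty compact $Z\subseteq X$ satisfies

$$L(Z)=\mathbb P\{C\cap Z=\emptyset\}.$$

In this setting we put $L(\emptyset)=1$. Given independent copies $C_1,\dots,C_N$ of $C$, we estimate $L(Z)$ by

$$\xi(Z)=\frac1N\,\#\{i:\ C_i\cap Z=\emptyset\}.$$

In particular, $\xi(\{x\})$ estimates $F(x)$.

**Approximate solutions.** If $X\cap\bigcap_{i\in I}C_i\ne\emptyset$, let $y(I)$ be its point of least norm. Such points are called *admissible*. One always has $y(I)=y(I')$ for some $I'\subseteq I$ with at most $n$ elements. This follows from Helly's theorem, applied to the sets $C_i$, $i\in I$, together with the convex set $\{x\in X:|x|<|y(I)|\}$.

**Certificates.** Let $T$ be an inclusion-minimal nonempty index set with $\bigcap_{i\in T}C_i=\emptyset$. By Helly's theorem it has at most $d$ elements. A *certificate* for $T$ consists of affine functions $\ell_{T,i}$, $i\in T$, such that

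$$\ell_{T,i}<0\ \text{ on } C_i,\qquad\sum_{i\in T}\ell_{T,i}\equiv1.\tag{2.1}$$

If $T=\{i\}$, then $C_i$ is empty and we take $\ell_{T,i}\equiv1$. Otherwise we separate the compact set $\prod_{i\in T}C_i$ from the diagonal subspace. This gives vectors $b_i$ with $\sum b_i=0$ and $\sum_i\max_{C_i}\langle b_i,\cdot\rangle<0$. Adding constants and rescaling yields (2.1). None of these functions is identically zero.

For each $T$ we fix a certificate by a measurable rule that depends only on the sets $C_i$, $i\in T$. For instance, one may take the first valid tuple in an enumeration of those with rational coefficients.

Fix a full-dimensional simplex $\Delta_0\supseteq X$. A *vertex* is the unique solution of $n$ equations $\ell(x)=0$, where each $\ell$ belongs to a certificate or defines a facet of $\Delta_0$. A simplex of any dimension spanned by such vertices is called *admissible*.

**Partitioning rule.** The input consists of masses $\mu_1,\dots,\mu_N\ge0$ and a number $e>0$. The rule, constructed in Theorem 3.1, returns one of the following:

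- an admissible point that misses sets of total mass less than $e$;
- at most $d^{cd}$ admissible simplices covering $X$, each disjoint from sets of total mass at least $e/6$.

### 2.2 The algorithm

Fix $\epsilon,\delta\in(0,1)$ and put $t_0=\lceil12\ln(1/\epsilon)\rceil$. With $c_0$ from Lemma 3.5, choose $N\ge2$ so that

$$N\ge c_0^2\,\epsilon^{-2}\big(t_0d^3\ln N+\ln(1/\delta)\big).\tag{2.2}$$

**Initialization.** Draw $C_1,\dots,C_N$. Put $\mathcal P=\{X\}$ and $\hat x=y(\emptyset)$.

**Bound estimation.** Find $Y\in\mathcal P$ with the least value of $\xi$, and put $g=\xi(\{\hat x\})-\xi(Y)$. If $g\le\epsilon$, stop.

**Partitioning.** Put $\mu_i=1/N$ if $C_i\cap Y\ne\emptyset$, and $\mu_i=0$ otherwise. Apply the rule with $e=g/2$. If it returns a point, make this point the new $\hat x$. If it returns simplices $\Delta$, replace $Y$ by the sets $Y\cap\Delta$.

**Deletion.** Remove empty sets from $\mathcal P$ and return to **Bound estimation**.

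## 3 Convergence

Sections 3.1–3.3 are deterministic. There $C_1,\dots,C_N$ are arbitrary compact convex subsets of $X$.

### 3.1 Balanced certificates

Write $\bar x=(x,1)$ and identify an affine function $\ell$ with the vector in $\mathbb R^d$ for which $\ell(x)=\langle\ell,\bar x\rangle$. For a positive definite matrix $M$ put $\|\ell\|_M=(\ell^TM^{-1}\ell)^{1/2}$. Let

$$\rho=\big(d\max_{x\in X}|\bar x|^2\big)^{-1}.$$

The numbers $s_j$ in the next lemma are regularized $\ell_1$ Lewis weights. The fixed point iteration and the monotonicity used in its proof are known tools for such weights [9].

**Lemma 3.1.** *Given capacities $\kappa_1,\dots,\kappa_N\ge0$, one can find either*

(a) *an admissible point $y$ with $\sum_{i:\,y\notin C_i}\kappa_i\le d+1$, or*

(b) *a positive definite matrix $M$ and a finite list $\ell_j$, $j\in J$, where each $\ell_j$ is a positive multiple of some $\ell_{T,i(j)}$, such that with $s_j=\|\ell_j\|_M$,*

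$$\sum_{j\in J}\ell_j\equiv\lambda\quad\text{for a constant }\lambda\ge1,\tag{3.1}$$

$$M=\rho\,\mathrm{Id}+\sum_{j\in J}\frac{\ell_j\ell_j^T}{s_j},\tag{3.2}$$

$$\sigma_i:=\sum_{j:\,i(j)=i}s_j\le\kappa_i,\qquad i=1,\dots,N.\tag{3.3}$$

**Proof.** Start with the empty list, $\lambda=0$ and $M=\rho\,\mathrm{Id}$. We append multiples of whole certificates, preserving (3.2) and (3.3), until $\lambda\ge1$.

Multiplying (3.2) by $M^{-1}$ and taking traces gives $\sum_i\sigma_i\le d$. Let

$$I=\{i:\ \sigma_i+1/N\le\kappa_i\}.$$

Then $\sum_{i\notin I}\kappa_i\le d+1$. If the sets $C_i$, $i\in I$, have a common point in $X$, then $y(I)$ satisfies (a).

Otherwise there is a certificate with $T\subseteq I$. Append the functions $w\ell_{T,i}$, $i\in T$, where

$$w=\big(N\max_{i\in T}\|\ell_{T,i}\|_M\big)^{-1}.$$

This increases $\lambda$ by $w$. With norms computed from the old $M$, inequality (3.3) still holds.

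To restore (3.2), consider for the enlarged list the map

$$H(A)=\rho\,\mathrm{Id}+\sum_j\frac{\ell_j\ell_j^T}{\|\ell_j\|_A}.$$

It is continuous and preserves the semidefinite order. Moreover, $H(M)\succeq M$, and in the operator norm

$$\|H(A)\|\le\rho+\|A\|^{1/2}\sum_j|\ell_j|.\tag{3.4}$$

The iterates $H^k(M)$ therefore increase and are bounded. They converge to a fixed point $M'\succeq H(M)\succeq M$. Replacing $M$ by $M'$ does not increase any $s_j$, so (3.2) and (3.3) both hold.

It remains to prove termination. The rank-one determinant formula, applied to the appended function of largest norm, gives

$$\det M'\ge\det H(M)\ge(1+1/N)\det M.$$

Let $\Gamma$ be the maximum of $\sum_{i\in T}|\ell_{T,i}|$ over the finitely many certificates. While $\lambda<1$ we have $\sum_j|\ell_j|\le\Gamma$, and (3.4) gives $\|M\|\le(\sqrt\rho+\Gamma)^2$. Hence at most $1+4Nd\ln(1+\Gamma/\sqrt\rho)$ certificates are appended. □

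### 3.2 Entropy estimates

In case (b), the inequality $\ell_j(x)>0$ shows that $x\notin C_{i(j)}$. We shall construct a small family of index sets such that, for every $x$, this inequality holds on most of some member. We write $s(S)=\sum_{j\in S}s_j$ and

$$\psi(z)=\min\{|z|^{1/2},|z|^{3/2}\}.$$

**Lemma 3.2.** *Let finitely many unit vectors $a_j\in\mathbb R^d$ and numbers $s_j>0$ satisfy $\sum_js_ja_ja_j^T=\mathrm{Id}$. Put*

$$u_j=\langle a_j,u\rangle,\qquad\Psi(u)=\sum_js_j\psi(u_j),\qquad E_q=\{u\in\mathbb R^d:\Psi(u)\le q\}.$$

*Then*

(i) $\psi(|u|)\le\Psi(u)$ *for all $u$;*

(ii) *for every $q\ge1$, the set $E_q$ can be covered by at most $d^{c_1q}$ balls of radius $\sqrt q/16$.*

**Proof.** The hypothesis implies, for all $u$ and all real $b_j$,

$$\sum_js_j=d,\qquad u=\sum_js_ju_ja_j,\qquad\Big|\sum_js_jb_ja_j\Big|^2\le\sum_js_jb_j^2.\tag{3.5}$$

Let $\chi(z)=\max\{|z|^{1/2},|z|^{3/2}\}$, so that $\psi(z)\chi(z)=z^2$. Since $|u_j|\le|u|$,

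$$|u|^2=\sum_js_ju_j^2\le\chi(|u|)\Psi(u).$$

This proves (i). In particular, $E_q$ lies in the ball of radius $q^2$ about $0\in E_q$. Also $\psi(z-z')\le3\psi(z)+3\psi(z')$, whence $E_q-E_q\subseteq E_{6q}$.

Put $r_i=2^i\sqrt q/16$ and $V_i=\{v\in E_{6q}:|v|\le r_i\}$. We first cover $V_i$, for $i\ge1$, by balls of radius $r_i/4$.

Define $z_i>0$ by $6q\chi(z_i)=r_i^2/64$. Then $\chi(z_i)$ is an absolute constant times $4^i$. Since $\psi=\min\{\chi^3,\chi^{1/3}\}$,

$$k_i:=\frac{6q}{\psi(z_i)}\le cq\,4^{-i/3}.$$

For $v\in V_i$ let $S(v)=\{j:|v_j|>z_i\}$ and $v'=\sum_{j\in S(v)}s_jv_ja_j$. Then $s(S(v))\le k_i$, and by (3.5)

$$|v-v'|^2\le\sum_{j\notin S(v)}s_jv_j^2\le6q\chi(z_i)=(r_i/8)^2.\tag{3.6}$$

Let $\zeta$ be a standard Gaussian vector and $\zeta_j=\langle a_j,\zeta\rangle$. By the Cauchy–Schwarz inequality,

$$\langle\zeta,v'\rangle^2\le r_i^2\sum_{j\in S(v)}s_j\zeta_j^2\le r_i^2\Big(2k_i\ln d+\sum_js_j(\zeta_j^2-2\ln d)_+\Big).$$

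The estimate $\mathbb P\{\zeta_j^2>z\}\le e^{-z/2}$ gives $\mathbb E(\zeta_j^2-2\ln d)_+\le2/d$. Consequently,

$$\mathbb E\sup_{v\in V_i}\langle\zeta,v'\rangle\le r_i(2k_i\ln d+2)^{1/2}.$$

Sudakov's inequality [2] states that a bounded set $A$ can be covered by at most $\exp\big(c\,r^{-2}(\mathbb E\sup_{a\in A}\langle\zeta,a\rangle)^2\big)$ balls of radius $r$. Apply it to $\{v':v\in V_i\}$ with $r=r_i/8$. By (3.6), $V_i$ is covered by at most $\exp(c(k_i\ln d+1))$ balls of radius $r_i/4$.

The part of $E_q$ in a ball of radius $r_i$ centered at $u\in E_q$ is contained in $u+V_i$. It can therefore be covered by the same number of balls of radius $r_i/2=r_{i-1}$ with centers in $E_q$. Start from the least $i_0$ with $r_{i_0}\ge q^2$, for which $i_0\le cq$, and descend to $r_0$. The logarithm of the final number of balls is at most

$$c\sum_{i=1}^{i_0}\big(q\,4^{-i/3}\ln d+1\big)\le c_1q\ln d.\qquad\square$$

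**Lemma 3.3.** *In case (b) of Lemma 3.1 there is a family $\mathcal S$ of subsets of $J$, each with $3/64\le s(S)\le d$, such that*

$$\sum_{S\in\mathcal S}d^{-c_2s(S)}\le1,\tag{3.7}$$

*and for every $x\in X$ some $S\in\mathcal S$ satisfies*

$$s(\{j\in S:\ell_j(x)>0\})\ge\tfrac34\,s(S).\tag{3.8}$$

**Proof.** For $j\in J$ put $a_j=M^{-1/2}\ell_j/s_j$. Introduce a set $J_0$ of $d$ further indices. For $j\in J_0$ let the $a_j$ be orthonormal eigenvectors of $M$, with eigenvalues $m_j\ge\rho$, and put $s_j=\rho/m_j$. By (3.2), Lemma 3.2 applies to the system indexed by $J\cup J_0$.

For each integer $1\le q\le8d$ and each center $v$ of the cover of $E_q$, form

$$S(v)=\{j\in J:\ v_j>1/2\}.$$

Include this set in $\mathcal S$ if $s(S(v))\ge3q/64$. With $c_2=64(c_1+1)/3$, the sum in (3.7) is at most $\sum_{q\ge1}d^{-q}\le1$.

Now fix $x\in X$ and put $u=M^{1/2}\bar x$. Then $s_ju_j=\ell_j(x)$ for $j\in J$, while

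$$\sum_{j\in J_0}s_j|u_j|=\sum_{j\in J_0}\rho\,m_j^{-1/2}|\langle a_j,\bar x\rangle|\le\sqrt{\rho d}\,|\bar x|\le1.$$

Let $P=\sum_{j\in J}s_j(u_j)_+$. By (3.1), $P\ge\lambda\ge1$ and

$$\sum_{j\in J\cup J_0}s_j|u_j|\le(2P-\lambda)+1\le2P.$$

For $t>0$ put $k(t)=s(\{j\in J:u_j>t\})$. Since $\int_0^\infty\psi(z/t)\,dt=4|z|$, we obtain

$$\int_0^\infty\Psi(u/t)\,dt\le8P=8\int_0^\infty k(t)\,dt.$$

Hence $0<\Psi(u/t)\le8k(t)$ for some $t$. For this $t$ some $u_j$ exceeds $t$, so $|u/t|>1$. Lemma 3.2(i) then gives $8k(t)>1$. Thus $q=\lceil8k(t)\rceil$ satisfies

$$q\le8d,\qquad k(t)\ge q/16,\qquad u/t\in E_q.$$

Choose a center $v$ with $|u/t-v|\le\sqrt q/16$. Call $j$ exceptional if $|u_j/t-v_j|\ge1/2$. The exceptional indices have total weight at most $4|u/t-v|^2\le q/64$.

Every $j\in J\setminus S(v)$ with $u_j>t$ is exceptional, and so is every $j\in S(v)$ with $u_j\le0$. Within $S(v)$, the indices with $\ell_j(x)>0$ therefore weigh at least $q/16-q/64=3q/64$, and the others weigh at most $q/64$. So $S(v)\in\mathcal S$ and (3.8) holds. □

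### 3.3 The partitioning rule

The next lemma is a form of the halfspace container lemma of [4, Theorem 2.6 and Proposition 2.7]. We give its proof because we need to know the vertices of the simplices.

**Lemma 3.4.** *Let $\ell_j$ be finitely many positive multiples of certificate functions, with positive weights $s_j$ of sum $W$. There is a family of at most $d^{cd}$ admissible simplices such that every $x\in X$ lies in a member $\Delta$ with*

$$s\big(\{j:\ \ell_j(x)>0,\ \min_\Delta\ell_j<0\}\big)\le W/4.$$

**Proof.** The index sets $R(x,v)=\{j:\ell_j(x)>0>\ell_j(v)\}$ are traces of intersections of two halfspaces in $\mathbb R^d$. They form a class of Vapnik–Chervonenkis dimension at most $cd$. By the $\epsilon$-net theorem [15, Ch. 10], some set $\mathcal N$ of $r\le cd^3$ indices meets every $R(x,v)$ of weight greater than $W/(4d)$.

For $x\in X$ consider the polytope

$$Q_0=\{z\in\Delta_0:\ \ell_j(z)\ge0\text{ for all }j\in\mathcal N\text{ with }\ell_j(x)>0\}.$$

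By Sauer's lemma at most $(r+1)^d$ such polytopes occur.

Let $v^0$ be the lexicographically least vertex of $Q_0$. If $x\ne v^0$, follow the ray from $v^0$ through $x$ to its last point $x^1$ in $Q_0$. One of the defining inequalities is tight at $x^1$ and strict at $v^0$. It determines a proper face $Q_1\ni x^1$. Repeat with $x^1$ and $Q_1$. After $k\le n$ steps we obtain

$$x\in\Delta=\operatorname{conv}\{v^0,\dots,v^k\}.$$

This simplex is admissible. It is determined by $Q_0$ and a sequence of at most $n$ inequalities. Hence at most $(r+1)^d(r+d+1)^n\le d^{cd}$ simplices occur.

Each $v^i$ lies in $Q_0$, so $R(x,v^i)$ misses $\mathcal N$ and has weight at most $W/(4d)$. Summing over the at most $d$ vertices proves the claim. □

**Theorem 3.1.** *Let $C_1,\dots,C_N$ be compact convex subsets of a nonempty compact convex set $X\subset\mathbb R^n$, with masses $\mu_i\ge0$, and let $e>0$. One can find either*

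(a) *an admissible point $y$ with $\sum_{i:\,y\notin C_i}\mu_i<e$, or*

(b) *at most $B=d^{c_3d}$ admissible simplices which cover $X$ and each of which satisfies*

$$\sum_{i:\,C_i\cap\Delta=\emptyset}\mu_i\ge e/6.\tag{3.9}$$

**Proof.** Put $\kappa_i=3d\mu_i/e$. We grow an auxiliary tree. Each node carries a list of *marked* functions. A marked function has a fixed weight and is assigned to a set $C_i$ on which it is negative. The marked weight assigned to $C_i$ never exceeds $\kappa_i$. Let $W$ denote the total marked weight at a node. At the root the list is empty.

A node with $W\ge d$ is a leaf. At any other node, subtract from each $\kappa_i$ the marked weight assigned to $C_i$, and apply Lemma 3.1 to the remaining capacities. If it returns a point $y$, then

$$\sum_{i:\,y\notin C_i}\kappa_i\le d+1+W<3d,$$

and (a) is proved.

Otherwise create one child for each set $S\in\mathcal S$ of Lemma 3.3. At this child, the functions $\ell_j$, $j\in S$, are added to the marked list with weights $s_j$. By (3.3) the capacities are respected.

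Suppose that a point is never returned. Each step increases $W$ by an amount between $3/64$ and $d$. So the tree is finite, and $d\le W<2d$ at every leaf. By (3.7), expanding a node does not increase the sum of $d^{-c_2W}$ over the current terminal nodes. This sum is initially $1$. Hence there are at most $d^{2c_2d}$ leaves.

Apply Lemma 3.4 to the marked list of every leaf, and retain the simplices that satisfy (3.9). There are at most $d^{c_3d}$ of them. It remains to show that they cover $X$.

Given $x\in X$, descend from the root, always choosing a child for which (3.8) holds. At the leaf reached, marked functions of weight at least $3W/4$ are positive at $x$. By Lemma 3.4, $x$ lies in a simplex $\Delta$ on which marked functions of weight at least $W/2\ge d/2$ are nonnegative. The sets to which these functions are assigned are disjoint from $\Delta$. Their total capacity is at least $d/2$, so their total mass is at least $e/6$. Thus $\Delta$ was retained. □

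### 3.4 Accuracy estimates

The subsets depend on the sample, and $\xi$ need not approximate $L$ uniformly over all simplices. However, each subset that we use is determined by a few observations. This permits a sample compression argument [12], of a kind also used in chance-constrained programming [5].

We say that a set has *order* $t$ if it is the intersection of $X$ with at most $t$ admissible simplices, or consists of one admissible point.

**Lemma 3.5.** *Assume* **A1–A3**. *Let $t\ge1$, $N\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, every union $Z$ of one or two sets of order $t$ satisfies*

$$|\xi(Z)-L(Z)|\le c_0\Big(\frac{td^3\ln N+\ln(1/\delta)}N\Big)^{1/2}.$$

**Proof.** An admissible point is specified by at most $n$ sample indices. A certificate function is specified by a pair $(T,i)$ involving at most $d$ indices. An admissible simplex is specified by at most $dn$ certificate functions or facets of $\Delta_0$.

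Thus every $Z$ in question has a label in a nonrandom list of length $A\le N^{ctd^3}$. A label involves at most $k=2td^3$ observations. These observations determine, measurably, whether the label defines a set and which set it defines.

Fix a label and condition on its observations. The remaining indicators of the events $C_i\cap Z=\emptyset$ are independent with mean $L(Z)$. By Hoeffding's inequality,

$$|\xi(Z)-L(Z)|\le\frac kN+\Big(\frac{\ln(2A/\delta)}{2N}\Big)^{1/2}$$

except with probability $\delta/A$. Take the union over all labels. If $k\le N$, use $k/N\le\sqrt{k/N}$. If $k>N$, the assertion is trivial for $c_0\ge2$. □

**Theorem 3.2.** *Assume* **A1–A3** *and (2.2). The algorithm always stops. With probability at least $1-\delta$, both of the following hold:*

(i) *the final point and partition satisfy*

$$F(\hat x)-3\epsilon\le\min_{Z\in\mathcal P}L(Z)\le F^*\le F(\hat x);$$

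(ii) *the total number of subsets generated is at most $(2+G/\epsilon)^{cd\ln d}$.*

**Proof.** If the rule returns a point $y$, then $\xi(\{y\})<\xi(Y)+g/2$, so the gap $g$ is at least halved. Subdivision does not increase $g$. Hence $\hat x$ changes at most $\lceil\log_2(1/\epsilon)\rceil$ times, and $\xi(\{\hat x\})$ never increases.

If $Y$ is subdivided at gap $g$, each child $Z$ satisfies $\xi(Z)\ge\xi(Y)+g/12$. If this child is subdivided later, the gap at that time is at most $11g/12$. All subdivisions occur at gaps in $(\epsilon,1]$. Since $\ln(12/11)\ge1/12$, the depth of the tree is at most $t_0$, and the algorithm stops.

By Lemma 3.5, with probability at least $1-\delta$ we have $|\xi-L|\le\epsilon$ on all sets of order $t_0$. Assume this event, and let $\hat x$ be the final point. The stopping test gives, for every final $Z$,

$$L(Z)\ge\xi(Z)-\epsilon\ge\xi(\{\hat x\})-2\epsilon\ge F(\hat x)-3\epsilon.$$

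As $\mathcal P$ covers $X$, (i) follows.

Consider any subdivision, made at gap $g$. Its simplices cover the whole of $X$, so one of them contains $\hat x$. That simplex misses at least $Ng/12$ nonempty sets $C_i$. Since $\xi(X)$ is the fraction of empty sets,

$$g/12\le\xi(\{\hat x\})-\xi(X)\le F(\hat x)-L(X)+2\epsilon\le G+5\epsilon.$$

The depth $t$ of the tree is therefore at most $1+12\ln(60+12G/\epsilon)$. The tree has at most $2B^t$ nodes, which proves (ii). □

## 4 Interchange relaxation

We now turn to the exact bounds (1.2) and drop assumption **A3**.

### 4.1 Upper estimate

**Theorem 4.1.** *Assume* **A1–A2** *and let $0<\epsilon<1$. There is a partition satisfying (1.3) with at most $(2/\epsilon)^{cn\ln(n+1)}$ members. Each member is the intersection of $X$ with a polytope.*

**Proof.** Subtracting $\min_Xf(\cdot,\theta)$ from $f$ shifts all values of $F$ and $L$ by the same constant. We may thus assume that $f\ge0$, $L(X)=0$ and $F^*=G$. If $G=0$, take $\mathcal P=\{X\}$.

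Otherwise put $f_b=\min\{f,b\}$ and $F_b=\mathbb Ef_b$. The functions $F_b$ are lower semicontinuous and increase to $F$ as $b\to\infty$. The compact sets

$$\{x\in X:\ F_b(x)\le(1-\epsilon/2)G\}$$

decrease and have empty intersection. Hence one of them is empty, for some $b\ge G$.

The integrand $f_b/b$ satisfies **A1–A3** and has initial gap at most $G/b$. Apply Theorem 3.2 to it with accuracy $\epsilon G/(6b)$ and $\delta=1/2$. For some sample the algorithm produces at most $(2+6/\epsilon)^{cd\ln d}$ sets, each satisfying

$$L(Z)\ge\mathbb E\min_Zf_b\ge\min_XF_b-\epsilon G/2\ge(1-\epsilon)G.$$

It remains to note that $2+6/\epsilon\le(2/\epsilon)^3$ and $d\le2n$. □

### 4.2 Lower estimate

**Theorem 4.2.**

(i) *If $0<\epsilon\le1/200$, then $K(n,\epsilon)\ge(\sqrt n/(340\epsilon))^n$.*

(ii) *For every fixed $\epsilon\in(0,1)$, $\ln K(n,\epsilon)=\Theta(n\ln n)$ as $n\to\infty$.*

*Both lower estimates hold already for bounded continuous integrands.*

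**Proof.** Let $X$ be the unit ball, let $\theta$ be standard Gaussian in $\mathbb R^n$, and put

$$f(x,\theta)=h(\langle\theta,x\rangle),\qquad h(z)=\max\{-4,\min\{z,4\}\}.$$

Since $h$ is nondecreasing, $f(\cdot,\theta)$ is quasi-convex. By symmetry $F\equiv0$, and $G\le4$. Every member $Z$ of a partition satisfying (1.3) thus has $L(Z)\ge-4\epsilon$. We bound the volume of any compact convex $Z\subseteq X$ with this property.

Suppose that $Z$ is not a singleton. Fix $z\in Z$ and put

$$V=\max_{x\in Z}\langle\theta,z-x\rangle\ge0,\qquad w=\mathbb EV,\qquad r=\max_{x\in Z}|z-x|.$$

Considering a farthest point of $Z$ gives $w\ge r/\sqrt{2\pi}$. The variable $V$ is an $r$-Lipschitz function of $\theta$, so the Gaussian Poincaré inequality gives $\operatorname{Var}V\le r^2\le2\pi w^2$. By the Paley–Zygmund inequality,

$$\mathbb P\{V\ge w/2\}\ge\frac1{4(1+2\pi)}>0.034.$$

Also $\mathbb P\{|\langle\theta,z\rangle|>3\}<0.003$. Therefore

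$$4\epsilon\ge-L(Z)=\mathbb E\big[h(\langle\theta,z\rangle)-h(\langle\theta,z\rangle-V)\big]\ge0.03\min\{w/2,1\}.$$

For $\epsilon\le1/200$ this implies $w\le267\epsilon$.

Urysohn's inequality [2] states that $\operatorname{vol}Z/\operatorname{vol}X\le(w/\mathbb E|\theta|)^n$. Since $\mathbb E|\theta|\ge\sqrt{2n/\pi}$, this ratio is at most $(340\epsilon/\sqrt n)^n$. This proves (i).

For (ii), the upper estimate is Theorem 4.1. For the lower one choose an integer $k$ with $\epsilon^k\le1/200$. Apply the definition of $K(n,\epsilon)$ to the problem above, then to its restriction to each member of the partition, and so on, $k$ times. Since $F\equiv0$, a child $Z'$ of $Z$ satisfies $L(Z')\ge\epsilon L(Z)$. We obtain at most $K(n,\epsilon)^k$ sets with $L\ge-4\epsilon^k$. By the volume estimate, $K(n,\epsilon)^k\ge(\sqrt n/2)^n$. □

## 5 Application to facility location

### 5.1 One facility

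Suppose that customer $i$ is served exactly when the facility lies in a compact convex set $C_i\subseteq X$. The interchange relaxation can then be made exact with a number of subsets that does not depend on the total number of customers.

**Corollary 5.1.** *Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $C_1,\dots,C_N$ be compact convex subsets of $X$. Let $k$ be the least number of these sets missed by a point of $X$. Then $X$ has a partition with at most $(2k+2)^{cn\ln(n+1)}$ members, each disjoint from at least $k$ of the sets.*

**Proof.** Apply Theorem 4.1 to Example 1.1 with equal probabilities and $\epsilon=1/(k+1)$. The number of sets missed by a member of the partition is an integer not less than $k-k/(k+1)$. □

### 5.2 Several facilities

With $p$ facilities and service cost $\varphi$, the problem of [16, Example 1.1] is

$$F_p^*=\min_{x^1,\dots,x^p\in X}\mathbb E\min_{1\le j\le p}\varphi(x^j,\theta).$$

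Its integrand is in general not quasi-convex, so Theorem 4.1 does not apply. The partitioning rule still gives an estimate, now with an absolute error.

**Theorem 5.1.** *Let $X\subset\mathbb R^n$ and $\varphi$ satisfy* **A1–A3**, *and let $0<\epsilon<1$. The set $X^p$ has a partition into at most*

$$\exp\Big(c\,pd\ln d\cdot\min\Big\{\frac p\epsilon,\ d\ln\frac{3p}\epsilon\Big\}\Big)$$

*products $Z_1\times\dots\times Z_p$, on each of which the interchange relaxation is at least $F_p^*-\epsilon$.*

**Proof.** Define $L$, $\xi$ and the sets $C_i$ from $\varphi$ as in section 2. Put

$$\eta=\frac\epsilon{3p},\qquad t=\big\lceil7\min\{1/\eta,\ d\ln(1/\eta)\}\big\rceil.$$

Fix $N$ and a sample for which the error in Lemma 3.5 is at most $\eta$.

We build a tree of depth $t$ with root $X$, using multiplicative reweighting as in [8]. A point will be chosen at every internal node. At a node $Z$, let $k_i$ be the number of points chosen at its proper ancestors that lie outside $C_i$. Put $\mu_i=(7/6)^{k_i}/N$ if $C_i\cap Z\ne\emptyset$, and $\mu_i=0$ otherwise.

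Choose $y\in X$ minimizing $e=\sum_{i:\,y\notin C_i}\mu_i$. If $e=0$, let $Z$ be its own only child. If $e>0$, alternative (a) of Theorem 3.1 is impossible, and the children are the nonempty sets $Z\cap\Delta$ from (b). In passing to a child, mass at least $e/6$ is removed and mass at most $e/6$ is added. Hence at every leaf $Z$,

$$\frac1N\sum_{i:\,C_i\cap Z\ne\emptyset}(7/6)^{k_i}\le1.\tag{5.1}$$

Fix a leaf $Z$. For $y\in X$ let

$$b(y)=\xi(\{y\})-\xi(Z\cup\{y\})$$

be the fraction of sets that meet $Z$ but miss $y$. Since $(7/6)^k\ge k/6$, inequality (5.1) shows that one of the $t$ points chosen along the path has $b\le6/t$.

By the centerpoint theorem [15, Ch. 1], there is also a point $y\in X$ such that every closed halfspace containing $y$ contains at least $t/d$ of these $t$ points. By separation, every $C_i$ that misses $y$ has $k_i\ge t/d$. So (5.1) gives $b(y)\le(6/7)^{t/d}\le e^{-t/(7d)}$, where $e$ in the last expression is the base of the natural logarithm.

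By the choice of $t$, one of these two points $y$ has $b(y)\le\eta$. Replace it by the admissible point $y_Z=y(\{i:y\in C_i\})$, which does not increase $b$. By the choice of the sample,

$$\mathbb E\big(\varphi(y_Z,\theta)-\min_Z\varphi(\cdot,\theta)\big)_+=L(\{y_Z\})-L(Z\cup\{y_Z\})\le3\eta.$$

For any $p$ leaves $Z_1,\dots,Z_p$ it follows that

$$F_p^*\le\mathbb E\min_j\varphi(y_{Z_j},\theta)\le\mathbb E\min_j\min_{x\in Z_j}\varphi(x,\theta)+3p\eta.$$

The last expectation is the interchange relaxation on $Z_1\times\dots\times Z_p$, and $3p\eta=\epsilon$. There are at most $B^{pt}$ such products. □
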